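# Solving Stochastic Control Under Internal Noise Beyond Linear Policies: Sharp Thresholds in the Fast-Update Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Biological and artificial agents compute with noisy components. Tractable theories of control under internal noise assume linear filters and controllers, leaving the best achievable performance unknown. Here we determine it for linear systems with quadratic costs and additive Gaussian plant and sensory noise, in the limit where the agent updates its internal state $N\to\infty$ times during the task. Update and readout may be arbitrary nonlinear functions. Each update is corrupted by Gaussian noise, and its squared norm is at most $P$ times the noise variance.

The limiting optimal cost is a staircase. Let $c_0=0$, $c_1=6$, and $c_j=(\sqrt j+\sqrt2)^2$ for $j\ge2$. Suppose the number of internal units grows faster than $\log N$, and $P/\log N$ tends to a limit strictly between $c_j$ and $c_{j+1}$. Then the optimal cost converges to that of a noise-free agent that attends to only $j$ sensory channels at a time, which is the value of a convex program. The thresholds depend on neither the plant nor the cost. With a fixed number $n$ of units, the same steps appear at $P=N^{j/n+o(1)}$. In contrast, linear agents gain asymptotically nothing from feedback whenever $P=o(N)$.

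## 1 Introduction

An agent that controls a partially observed body must accumulate sensory evidence in an internal state. In a nervous system, that state is itself noisy. Todorov [1] added such internal noise to the Linear-Quadratic-Gaussian (LQG) model of sensorimotor control. Damiani et al. [2] showed that it makes the original solution suboptimal. Moreno-Bote, Damiani and Grytskyy [3] then derived an efficient coordinate-descent method for the linear gains, and proved that internal noise breaks the orthogonality between estimate and estimation error.

These works prescribe a linear filter and a linear readout. As noted in [3], nonlinear policies might do better. The underlying question is therefore open: what does internal noise cost an agent that may compute in any way, and what should that agent do?

**Limitations of Existing Solutions** Theories of finite-precision control [4] and of LQG control with limited memory capacity [5] also optimize over linear controllers. Rate–cost theory [6, 7] allows nonlinear policies, but gives encoder and decoder perfect memory. Once memory is imperfect, the information pattern is non-classical, and nonlinear policies can beat linear ones [8, 9]. Optimality conditions are available for memory-limited control [10], and the decay of one stored variable under repeated noisy processing has been quantified [11]. To our knowledge, the optimal cost over all noisy controllers has not been determined for general LQG plants, even asymptotically.

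**Contributions** We determine this cost in the fast-update limit, for additive plant and sensory noise and bounded internal activity, away from a discrete set of thresholds (Theorem 1). Internal noise turns out to be equivalent to a limit on attention. The agent can integrate an integer number $j$ of sensory channels at a time, and $j$ depends only on its internal resources. The optimum is approached by an error-corrected Kalman filter with the classical control gain and an optimized attention schedule.

We also show that linearity is a severe restriction (Theorem 2). Nonlinear agents with enough units reach the noise-free optimum with activity of order $\log N$. Linear agents need activity of order $N$ to obtain any fixed benefit from feedback.

The proofs draw on several earlier ideas. The limiting program is a form of continuous-time sensor scheduling [12]. The memory cost of summing weak evidence is studied as the coin problem [13, 14]. Our bound on that cost adapts the Aleksandrov–Krylov convexity argument [15]. The thresholds come from parameter transmission over Gaussian channels, where the scalar exponent is due to Burnashev [16] and vector bounds appear in [17, 18]. Repeated error correction goes back to von Neumann [19].

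Sec. 2 formulates the problem, Sec. 3 solves it, and Sec. 4 gives an example in closed form. The lemmas are proved in the Appendix.

## 2 Stochastic Control With a Noisy Internal State: Problem Formulation

The state $x_t\in\mathbb R^m$, control $u_t\in\mathbb R^p$ and cumulative observation $Y_t\in\mathbb R^k$ obey

$$dx_t=(Ax_t+Bu_t)\,dt+d\xi_t,\qquad dY_t=Hx_t\,dt+d\omega_t,\qquad 0\le t\le1. \tag{1}$$

The initial state is Gaussian with covariance $\Sigma_0$. The process $\xi$ is a Brownian motion with covariance $\Sigma_\xi$ per unit time, and $\omega$ is a standard Brownian motion. Any nonsingular sensory covariance reduces to this case by whitening. The expected cost is

$$C=\mathbb E\,\mathcal C(u),\qquad \mathcal C(u)=\int_0^1(x_t^\top Qx_t+u_t^\top Ru_t)\,dt+x_1^\top Q_1x_1, \tag{2}$$

with $Q,Q_1\succeq0$ and $R\succ0$.

The agent has $n$ internal units and updates them $N$ times. It receives $y_s=\sqrt N\,(Y_{(s+1)/N}-Y_{s/N})$, starts from $z_0=0$, and follows

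$$z_{s+1}=f_s(z_s,y_s)+\eta_s,\qquad u_t=g_s(z_s)\quad\text{for } s/N\le t<(s+1)/N. \tag{3}$$

The internal noise terms $\eta_s\sim\mathcal N(0,\sigma_\eta^2I_n)$, the processes $\xi,\omega$, and $x_0$ are mutually independent. The maps $f_s,g_s$ are arbitrary measurable functions subject to

$$|f_s(z,y)|^2\le P\sigma_\eta^2\quad\text{for all }z,y. \tag{4}$$

We set $\sigma_\eta=1$ and write $C^*(N,P,n)$ for the infimum of the cost. Logarithms are natural.

**Interpretation of the Activity Bound** In [1–3], the fixed form of the filter prevents the agent from simply amplifying its state until the noise is negligible. Once that form is dropped, a resource constraint must take its place. Eq. 4 represents bounded firing rates or voltages, and $P$ is the internal signal-to-noise ratio per update.

**Resource Levels** Define

$$c_0=0,\qquad c_1=6,\qquad c_j=(\sqrt j+\sqrt2)^2\quad(j\ge2).$$

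A sequence $(P_N,n_N)$ has *level* $j\in\{0,1,\dots\}$ if one of the following holds.

- **(a) Large population:** $n_N/\log N\to\infty$ and $P_N/\log N\to\beta$, with $c_j<\beta<c_{j+1}$.
- **(b) Fixed population:** $n_N=n$ and $\log P_N/\log N\to\alpha$, with $j<\alpha n<j+1$.

## 3 Solving the Internal-Noise Problem Over All Policies

We first describe the limiting problem, then bound the evidence a noisy state can accumulate, and finally derive matching bounds on the cost. Throughout, $K$ and $\kappa$ denote positive constants that may change between lines and do not depend on $N$ or on the agent.

### 3.1 Optimal Control With Limited Attention

Write $x=x^0+x^u$, where $x^0$ is the uncontrolled state and $x^u_t=\int_0^te^{A(t-r)}Bu_r\,dr$. Let

$$-\dot S=A^\top S+SA+Q-SBR^{-1}B^\top S,\qquad S_1=Q_1,$$

and put $L_t=-R^{-1}B^\top S_t$ and $\Gamma_t=L_t^\top RL_t$. For every nonanticipating square-integrable control, completion of squares gives

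$$C=C_F+\mathbb E\int_0^1|R^{1/2}(u_t-L_tx_t)|^2dt,\qquad C_F=\mathbb E[x_0^\top S_0x_0]+\int_0^1\mathrm{tr}(S_t\Sigma_\xi)\,dt. \tag{5}$$

An agent attending to $j$ channels observes $dY$ through an orthogonal projection of rank at most $j$. The convex hull of these projections is

$$\mathcal P_j=\{\Pi:\ 0\preceq\Pi\preceq I_k,\ \mathrm{tr}\,\Pi\le j\}.$$

For a deterministic measurable schedule $\Pi_t\in\mathcal P_j$, let $\Sigma^\Pi_t$ be the Kalman error covariance, which starts at $\Sigma_0$ and solves

$$\dot\Sigma=A\Sigma+\Sigma A^\top+\Sigma_\xi-\Sigma H^\top\Pi_tH\Sigma.$$

Define

$$C_j=C_F+\inf_{\Pi_t\in\mathcal P_j}\int_0^1\mathrm{tr}(\Gamma_t\Sigma_t^\Pi)\,dt. \tag{6}$$

Thus $C_0$ is the best open-loop cost, and $C_j$ is the classical LQG cost for $j\ge k$.

We will use the variational form of a Gaussian posterior variance. For a centered linear functional $G$ of $(x_0,\xi)$, put $v_t=\mathbb E[Gx^0_t]$. When $\mathbb EG^2\le K$, these paths are uniformly bounded and uniformly $\frac12$-Hölder. Suppose a linear map of the path $x^0$ is observed in standard white noise, and let $\mathcal I(G)$ be the squared norm of that map applied to $v$. Then

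$$\mathrm{Var}(a^\top x^0_t\mid\text{observation})=\max_G\{2a^\top v_t-\mathbb EG^2-\mathcal I(G)\}. \tag{7}$$

This holds because the posterior covariance operator is $(\mathrm{Id}+\mathcal I)^{-1}$. The maximizer satisfies $\mathbb EG^2\le\mathrm{Var}(a^\top x^0_t)$.

Taking $\mathcal I(G)=\int_0^tv^\top H^\top\Pi Hv\,dr$ gives $a^\top\Sigma_t^\Pi a$. This is a maximum of affine functions of $\Pi$, so Eq. 6 is a convex program.

### 3.2 How Much Evidence a Noisy State Can Accumulate

The argument combines two facts. A martingale that diffuses in $d$ directions must spread over many distinguishable values, and carrying that many values through internal noise requires activity.

**Lemma 1.** *Fix $d\ge1$ and $c,K>0$, and put $r=c/12$. Let $(X_s,\mathcal F_s)_{0\le s\le\ell}$ be a martingale in $\mathbb R^d$ with $X_0=0$ and $\mathbb E|X_\ell|^2\le K\ell$. Let $\mathcal A_s\in\mathcal F_s$ satisfy $\sum_{s<\ell}\Pr(\mathcal A_s)\ge c\ell$. Suppose that on $\mathcal A_s$:*

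1. *$\mathbb E[\,|e^\top(X_{s+1}-X_s)|\mid\mathcal F_s]\ge c$ for every unit vector $e$;*
2. *$X_s$ lies in a union of $M$ nonrandom closed balls of radius $r$, which may depend on $s$.*

*Then $M\ge\kappa\ell^{d/2}$, where $\kappa=\kappa(d,c,K)>0$.*

**Lemma 2.** *Fix $d\ge1$ and $r,K>0$. Let $\theta_1,\dots,\theta_M\in\mathbb R^d$ have pairwise distances at least $r$. Suppose there are $a_i\in\mathbb R^n$ with $|a_i|^2\le P$, and a measurable map $D$, such that $\mathbb E|D(a_i+\eta)-\theta_i|^2\le K$ for all $i$, where $\eta\sim\mathcal N(0,I_n)$. Then, uniformly in $n$ as $M\to\infty$,*

$$P\ge\left(\frac{2c_d}{d}-o(1)\right)\log M,\qquad \frac n2\log\left(1+\frac Pn\right)\ge(1-o(1))\log M.$$

See Appendices A.1 and A.2 for the proofs. Together the lemmas give the following bound.

**Proposition 1.** *Assume level $j$, and let $N/\log N\le\ell\le N$. Let $z_{s+1}=f_s(z_s,w_s)+\eta_s$ obey Eq. 4, with deterministic $z_0$ and independent inputs $w_s\sim\mathcal N(0,I_k)$. Put $W=\sum_{s<\ell}w_s$. Then, uniformly over $\ell$, $z_0$ and the maps $f_s$,*

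$$\mathbb E\big|\mathbb E[W\mid z_\ell]\big|^2\le(j+o(1))\,\ell.$$

*Proof.* Put $\hat W=\mathbb E[W\mid z_\ell]$. Suppose that $\mathbb E|\hat W|^2\ge(j+\epsilon)\ell$ for a fixed $\epsilon>0$ and arbitrarily large $N$. Since $\mathbb E|\hat W|^2\le k\ell$, we have $d:=j+1\le k$.

By the Markov property, $X_s=\mathbb E[\hat W\mid z_s]=h_s(z_s)$ is a martingale in the filtration of the inputs and noise, with $X_0=0$. Define

$$\phi_s=\mathbb E[(X_{s+1}-X_s)w_s^\top\mid z_s],\qquad V_s=\mathbb E[|X_{s+1}-X_s|^2\mid z_s].$$

Bessel's inequality gives $V_s\ge\|\phi_s\|_F^2$. Moreover,

$$\sum_s\mathbb EV_s=\mathbb E|\hat W|^2=\mathbb E[\hat W^\top W]=\sum_s\mathbb E\,\mathrm{tr}\,\phi_s.$$

Let $\sigma_d$ denote the $d$-th largest singular value. Since $2\sigma-\sigma^2\le\min(1,2\sigma)$,

$$(j+\epsilon)\ell\le\sum_s\mathbb E\big[2\,\mathrm{tr}\,\phi_s-\|\phi_s\|_F^2\big]\le j\ell+k\sum_s\mathbb E\min(1,2\sigma_d(\phi_s)).$$

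Averaged over $s$, the event $\sigma_d(\phi_s)\ge\epsilon/(4k)$ therefore has probability at least $\epsilon/(2k)$. The event $V_s>4k^2/\epsilon$ has average probability at most $\epsilon/(4k)$.

When the first event holds and the second fails, the Cauchy–Binet formula gives $d$ rows of $\phi_s$ whose smallest singular value is at least $\kappa$. Choose the most frequent set of rows, and keep only those coordinates of $X$. We obtain sets of *good* states, of average probability at least $\kappa$, on which $V_s\le K$ and $|\phi_s^\top e|\ge\kappa$ for every unit $e\in\mathbb R^d$.

Condition on a good state and put $\Delta=e^\top(X_{s+1}-X_s)$. Hölder's inequality gives

$$\kappa\le\mathbb E|\Delta||w_s|\le(\mathbb E|\Delta|)^{1/3}(\mathbb E\Delta^2)^{1/3}(\mathbb E|w_s|^3)^{1/3}.$$

Hence condition 1 of Lemma 1 holds for some constant $c$. A maximal $r$-separated set provides a cover by balls of radius $r$. So at some step $s$ there are $M\ge\kappa\ell^{d/2}$ good states $z^i$ whose values $\theta_i=h_s(z^i)$ are $r$-separated.

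Because $V_s\le K$ at $z^i$, some input $w^i$ makes $a_i=f_s(z^i,w^i)$ satisfy $\mathbb E|h_{s+1}(a_i+\eta)-\theta_i|^2\le K$. Apply Lemma 2 with $\log M\ge(d/2-o(1))\log N$. It gives $\beta\ge c_{j+1}$ in case (a), and $\alpha n\ge j+1$ in case (b). Both contradict level $j$. □

### 3.3 The Optimal Cost

Proposition 1 does not apply directly in closed loop, because the agent can use the plant as additional memory. We first show that this does not help.

**Lower Bound** Assume level $j$. It suffices to consider agents with $C\le K$, for which $\mathbb E\int|u|^2\le K$. Fix integers $J$ and $q$, put $\delta=1/J$, and take $N\ge J$. The constants $K$ below do not depend on $J$ or $q$.

*Step 1: sample the control.* For $1\le i<J$, draw independent times $\tau_i$ uniformly in $[(i-1)\delta,i\delta)$. Set $\tilde u=0$ on $[0,\delta)$ and $\tilde u=u_{\tau_i}$ on $[i\delta,(i+1)\delta)$.

For a fixed path $u$, the vectors $\delta u_{\tau_i}$ are independent unbiased estimates of its window integrals, with total variance at most $\delta\int|u|^2$. Bounding the last two windows by Cauchy–Schwarz gives

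$$\mathbb E_\tau\Big|\int_0^t(u-\tilde u)\Big|^2\le K\delta\int_0^1|u|^2.$$

Integration by parts gives the same bound for $\mathbb E_\tau|x_t^u-x_t^{\tilde u}|^2$. Also $\mathbb E_\tau\int\tilde u^\top R\tilde u\le\int u^\top Ru$. We may therefore fix deterministic times $\tau_i$ such that

$$\mathbb E\,\mathcal C(\tilde u)+\delta^{-1/2}\,\mathbb E\int_0^1|x^u-x^{\tilde u}|^2dt\le C+K\sqrt\delta. \tag{8}$$

Put $t_i=\lfloor N\tau_i\rfloor/N$, with $t_0=0$ and $t_J=1$. Let $\zeta_i=z_{Nt_i}$ and $\mathcal G_t=\sigma(\zeta_i:t_i\le t)$. The control $\tilde u$ is adapted to $\mathcal G_t$.

*Step 2: truncate.* Let $U=\int|\tilde u|^2$. Since $\sum_l2^l\Pr(U>2^l)\le2\mathbb EU\le K$, some $b=2^l$ with $q<l\le2q$ satisfies $b\Pr(U>b)\le K/q$.

Let $\bar u$ follow $\tilde u$ until the first window that would raise its energy above $b$, and let it vanish from then on. This control is also adapted to $\mathcal G_t$, and $\mathcal C(\bar u)\le K(b+\sup_t|x^0_t|^2)$. It differs from $\tilde u$ only when $U>b$, so

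$$\mathbb E\,\mathcal C(\bar u)\le\mathbb E\,\mathcal C(\tilde u)+Kq^{-1/2}.$$

*Step 3: remove the fast feedback path.* Let $\tilde{\mathbb E}$ refer to the system in which the same maps $f_s$ receive $dY=H(x^0+x^{\tilde u})dt+d\omega$. Compare the two laws of $(x_0,\xi,(y_s,z_s)_s)$. By the chain rule and Eq. 8, the relative entropy of the original law with respect to the new one is at most

$$\tfrac12\,\mathbb E\int_0^1|H(x^u-x^{\tilde u})|^2dt\le K\sqrt\delta.$$

By Pinsker's inequality, their total variation distance is at most $K\delta^{1/4}$. Under both laws, $\mathcal C(\bar u)$ has $L^2$ norm at most $Kb$. Cauchy–Schwarz then gives

$$\tilde{\mathbb E}\,\mathcal C(\bar u)\le C+K\big(q^{-1/2}+4^q\delta^{1/8}\big). \tag{9}$$

On the other hand, $\bar u_t-L_tx_t^{\bar u}$ is $\mathcal G_t$-measurable, so Eq. 5 gives

$$\tilde{\mathbb E}\,\mathcal C(\bar u)\ge C_F+\int_0^1\mathrm{tr}\big(\Gamma_t\,\tilde{\mathbb E}\,\mathrm{Cov}(x_t^0\mid\mathcal G_t)\big)dt. \tag{10}$$

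*Step 4: extract an attention schedule.* Work in the new system. Put $\mathcal E_i=\sigma(x_0,\xi,\zeta_0,\dots,\zeta_i)$ and $\Delta_i=\omega_{t_{i+1}}-\omega_{t_i}$.

On the block $[t_i,t_{i+1}]$, the drift of $Y$ is $\mathcal E_i$-measurable. Given $\mathcal E_i$, each input in the block is therefore a known vector plus a fresh standard Gaussian $w_s$, and $\Delta_i=N^{-1/2}\sum w_s$. Later samples depend on this block's noise only through $\mathcal E_{i+1}$. Hence

$$\hat\Delta_i:=\tilde{\mathbb E}[\Delta_i\mid\mathcal E_J]=\tilde{\mathbb E}[\Delta_i\mid\mathcal E_{i+1}]$$

are martingale differences. Write $\tilde{\mathbb E}\hat\Delta_i\hat\Delta_i^\top=(t_{i+1}-t_i)\Pi_i$, where $0\preceq\Pi_i\preceq I$.

Proposition 1, applied conditionally on $\mathcal E_i$, gives $\mathrm{tr}\,\Pi_i\le j+o(1)$ on every block with at least $N/\log N$ steps. Replace $\Pi_i$ by zero on shorter blocks, and shrink it as needed on the others. This changes the piecewise constant schedule by $o(1)$ in $L^1$ and produces a schedule $\Pi_t\in\mathcal P_j$.

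*Step 5: bound the estimation error.* We use an argument of van Trees type [20]. Fix $t$, a unit vector $a$, and $G$ with $\mathbb EG^2\le K$. The Gaussian variable

$$\mathcal S=G-\int_0^t(Hv_r)^\top d\omega_r$$

is uncorrelated with the uncontrolled record $\int_0^rHx^0\,dr'+\omega_r$ for all $r\le t$. It is thus independent of that record and the internal noise, which together determine $\mathcal G_t$.

The error $e=a^\top x^0_t-\tilde{\mathbb E}[a^\top x^0_t\mid\mathcal G_t]$ therefore satisfies $\tilde{\mathbb E}[e\mathcal S]=a^\top v_t$. Since $e$ is $\mathcal E_J$-measurable,

$$\tilde{\mathbb E}e^2\ge2a^\top v_t-\tilde{\mathbb E}\big(\tilde{\mathbb E}[\mathcal S\mid\mathcal E_J]\big)^2.$$

Blocks have length at most $3\delta$. Replacing the integral in $\mathcal S$ by $\sum_{t_{i+1}\le t}(Hv_{t_i})^\top\Delta_i$ thus costs at most $K\sqrt\delta$ in $L^2$. The $\hat\Delta_i$ are orthogonal to each other and to $G$, so

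$$\tilde{\mathbb E}\big(\tilde{\mathbb E}[\mathcal S\mid\mathcal E_J]\big)^2\le\mathbb EG^2+\int_0^tv^\top H^\top\Pi Hv\,dr+K\sqrt\delta+o(1).$$

Choosing the maximizer in Eq. 7 gives, uniformly in $t$,

$$\tilde{\mathbb E}\,\mathrm{Cov}(x^0_t\mid\mathcal G_t)\succeq\Sigma_t^\Pi-(K\sqrt\delta+o(1))I.$$

Insert this in Eq. 10 and use Eq. 9. Letting $N\to\infty$, then $J\to\infty$, and finally $q\to\infty$ yields $\liminf C^*\ge C_j$.

**A Matching Agent** Fix a schedule $\Pi_t\in\mathcal P_j$ and $J$ windows of length $\delta$. Independently in each window, draw a projection $O_i$ of rank at most $j$ whose mean is the window average of $\Pi$. By the martingale maximal inequality, some realization satisfies $\sup_t\|\int_0^t(O-\Pi)\|\le K\sqrt\delta$.

Consider first an ideal agent with perfect memory. It records $o_i=O_i(Y_{(i+1)\delta}-Y_{i\delta})$, and in window $i$ it applies

$$u=L_{i\delta}\,\mathbb E[x_{i\delta}\mid o_0,\dots,o_{i-1}]. \tag{11}$$

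The agent can subtract the effect of its own controls, so its record has information form

$$\mathcal I(G)=\sum_{l<i}\delta^{-1}\Big|O_lH\int_{l\delta}^{(l+1)\delta}v\,dr\Big|^2.$$

By equicontinuity of the paths $v$, this differs from $\int_0^{i\delta}v^\top H^\top\Pi Hv\,dr$ by a quantity that vanishes as $J\to\infty$, uniformly in $i$ and bounded $G$. By Eq. 7, the error covariance converges uniformly to $\Sigma^\Pi$. Gronwall's inequality bounds the second moments of $x$ uniformly in $J$, so $x$ is uniformly continuous in $L^2$. By Eq. 5, the cost tends to $C_F+\int\mathrm{tr}(\Gamma\Sigma^\Pi)$.

Now fix $J$ and let $N\to\infty$. Keep the linear coefficients of Eq. 11, and move the window boundaries to multiples of $1/N$. Compute each $o_i$ in an accumulator with at most $j$ coordinates:

1. Round each increment randomly, without bias, to a multiple of $1/(\sqrt N\log N)$, and add it to the accumulator.
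2. At the end of the window, round the total to a multiple of $1/\log N$, store it, and reset the accumulator.

The accumulated rounding errors vanish in $L^4$. They enter a fixed finite linear recursion, so the cost changes by $o(1)$.

Clip all values at $\pm\log N$. By the fourth-moment maximal inequality, clipping occurs with probability $O(\log^{-4}N)$. The resulting machine has at most

$$(K\sqrt N\log^2N)^j\,(K\log^2N)^{jJ}=N^{j/2+o(1)}$$

states. Appendix A.3 shows that, at level $j$, these states have codewords of squared norm at most $P$ with decoding error at most $N^{-1-\epsilon}$, for some $\epsilon>0$.

Let $f_s$ decode, update the machine and re-encode. Let $g_s$ decode and output the control. A clipping or decoding failure occurs with total probability $O(\log^{-4}N)$, and controls are always $O(\log N)$. Failures therefore add $o(1)$ to the cost. Finally, fix the random rounding seeds at values that do at least as well as their average. This gives $\limsup C^*\le C_j$.

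The two bounds establish the main result.

**Theorem 1.** *For the problem in Eqs. 1–4, if $(P_N,n_N)$ has level $j$, then the optimal cost over all measurable agents satisfies*

$$\lim_{N\to\infty}C^*(N,P_N,n_N)=C_j,$$

*where $C_j$ is the value of the convex program in Eq. 6.*

### 3.4 Breakdown of Linear Control and Other Notes

A nonconstant affine update cannot satisfy Eq. 4, so we allow linear agents the weaker mean-square constraint.

**Theorem 2.** *Consider Eqs. 1–3 with affine maps $f_s,g_s$, any number of units, and $\mathbb E|f_s(z_s,y_s)|^2\le P\sigma_\eta^2$ for every $s$. There are constants $K,N_0$, depending only on the plant and cost, such that for $N\ge N_0$,*

$$C\ge C_0-KP/N.$$

See Appendix A.4 for the proof. The theorem covers filters of the form used in [1–3], held to this activity budget. With $P=o(N)$ they do asymptotically no better than open-loop control. A large nonlinear population reaches the noise-free optimum as soon as $\beta>c_k$.

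**Orthogonality and the Control Gain** The ideal agent in Eq. 11 uses a conditional mean, which is orthogonal to its error, and the classical gain $L_t$. Its noisy implementation reproduces it asymptotically. In this limit, optimality therefore requires neither the loss of orthogonality nor the reduction of control gains found for linear agents in [3]. Only the attention schedule adapts to internal noise.

**Why Sensory Channels Set the Price** Slowly changing quantities need only coarse storage. Integrating one channel requires about $\sqrt N$ distinguishable values, because increments of size $N^{-1/2}$ are added to a total of order one. This is why the thresholds do not involve the state dimension.

## 4 An Example in Closed Form

Consider holding $k$ independent coordinates at a target, with $A=0$, $x_0=0$, $H=hI$, and $B=Q=Q_1=R=\Sigma_\xi=I$. Then $S_t=\Gamma_t=I$ and $C_F=k$.

By convexity and rotational symmetry, the schedule $\Pi=(j/k)I$ is optimal for $j\le k$. Each error variance solves $\dot\Sigma=1-(jh^2/k)\Sigma^2$, so

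$$\frac{C_j}{k}=1+\frac{k}{jh^2}\log\cosh\left(h\sqrt{j/k}\right)\quad(1\le j\le k),\qquad\frac{C_0}k=\frac32.$$

For $k=3$, $h=10$ and a large population, Theorems 1 and 2 give the following limiting costs per coordinate.

| $\beta=\lim P/\log N$ | Attended channels | Best agent | Best linear agent |
|---|---|---|---|
| $0<\beta<6$ | 0 | 1.500 | 1.500 |
| $6<\beta<8$ | 1 | 1.152 | 1.500 |
| $8<\beta<5+2\sqrt6$ | 2 | 1.112 | 1.500 |
| $\beta>5+2\sqrt6$ | 3 | 1.093 | 1.500 |

The separation does not require a large population. The arm model of [3] has six internal units and three sensory channels. For any instance of Eqs. 1–4 with those dimensions, $P=N^\alpha$ with $1/2<\alpha<1$ gives the LQG cost for the best nonlinear agent and the open-loop cost for the best linear one, in the limit.

## 5 Conclusions

For LQG plants, bounded internal activity and fast updates, internal noise acts as a limit on attention. The number of channels an agent can integrate is an integer fixed by its internal resources, and the best use of those channels is a convex problem. Linear internal dynamics need activity of order $N$ to benefit from feedback, whereas error-correcting dynamics in a large population need only order $\log N$.

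**Limitations and Future Work** We isolate internal noise, and do not cover the multiplicative motor and sensory noise of [1–3]. Theorem 1 is asymptotic and gives no convergence rate. It does not describe the transitions at the thresholds. It uses a peak activity bound, and an average bound could change the answer by permitting bursts. Finally, noise enters once per update, and the update map may be complex. Whether simple recurrent networks attain the same thresholds remains open.

## A Appendix

### A.1 Proof of Lemma 1

We construct convex functions backward in time, starting from $\psi_\ell(x)=a|x|^2$ with $a=c/(2K)$.

Call one of the $M$ balls at time $s$ *flat* if some affine function $A_*$ satisfies $A_*\le\psi_{s+1}\le A_*+1$ on the concentric ball of radius $2r$. Let $F_s$ be the union of the flat balls, and let $\psi_s$ be the convex envelope of $\psi_{s+1}-1_{F_s}$. Then $\psi_{s+1}-1\le\psi_s\le\psi_{s+1}$.

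We claim that

$$\mathbb E[\psi_{s+1}(X_{s+1})\mid\mathcal F_s]\ge\psi_s(X_s)+1_{\mathcal A_s}. \tag{12}$$

Off $\mathcal A_s$, this is Jensen's inequality. On $\mathcal A_s$, subtract a supporting affine function at $X_s$ from $\psi_{s+1}(X_s+\cdot)$. This leaves a convex $\chi\ge0$ with $\chi(0)=0$. Let $\gamma=\mathbb E[\chi(X_{s+1}-X_s)\mid\mathcal F_s]$ be the Jensen gap.

For $|h|\le3r$ and $q\in\partial\chi(h)$, convexity gives

$$\chi(h)\le3r|q|,\qquad\chi(y)\ge(q^\top y)_+-3r|q|\quad\text{for all }y.$$

The increment is centered, so condition 1 yields $\gamma\ge(c/2-3r)|q|=3r|q|\ge\chi(h)$. If $\gamma\ge1$, Eq. 12 follows at once. Otherwise the ball containing $X_s$ is flat, so $\psi_s(X_s)\le\psi_{s+1}(X_s)-1$, and Eq. 12 follows again.

Summing Eq. 12 gives $\psi_0(0)\le aK\ell-c\ell=-c\ell/2$. The Legendre transforms therefore satisfy $\psi_0^*\ge c\ell/2$ and $\psi_0^*(q)\ge\psi_\ell^*(q)=|q|^2/(4a)$. Integrating over $|q|^2\le ac\ell$, with $\mathsf v_d$ the volume of the unit ball, we obtain

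$$\int(\psi_0^*-\psi_\ell^*)\,dq\ge\frac{c\ell}{4}\,\mathsf v_d\,(ac\ell)^{d/2}. \tag{13}$$

For an upper bound, note that $0\le\psi_s^*-\psi_{s+1}^*\le1$. If the difference is positive at $q$, some point $x$ of a flat ball satisfies

$$q^\top x-\psi_{s+1}(x)+1>q^\top x'-\psi_{s+1}(x')\quad\text{for all }x'.$$

Take $x'$ at distance $r$ from $x$ in the direction $q-\nabla A_*$. Flatness gives $r|q-\nabla A_*|<2$. The difference is thus supported on $M$ balls of radius $2/r$, and the integral in Eq. 13 is at most $\ell M\mathsf v_d(2/r)^d$. Comparing the two bounds proves the lemma. □

### A.2 Proof of Lemma 2

Put $\Lambda=\log M$. A ball of radius $\rho\ge1$ contains at most $K\rho^d$ of the points $\theta_i$.

The points within distance $\Lambda$ of $D(a_i+\eta)$ form a list of size $M^{o(1)}$ that contains $\theta_i$ with probability $1-o(1)$. Fano's inequality and the Gaussian capacity formula give the second bound of the lemma.

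For the first bound, we show that the index can be recovered even from an attenuated codeword.

**Claim.** *Fix $\epsilon>0$ and $0<\varrho<\sqrt{2/d}$, and put $\lambda=1/(1+\varrho)$. Some randomized rule maps $\lambda a_i+\eta$ to a list of at most $M^\epsilon$ indices that contains $i$ with probability $1-o(1)$, uniformly in $i$.*

*Proof of the claim.* By adding an independent Brownian bridge, we may assume that the whole path $Z_t=\lambda ta_i+\mathsf B_t$, $0\le t\le1$, is observed, where $\mathsf B$ is a standard Brownian motion.

For a fixed index set $\mathcal K$, let $m_t$ be the average of the $a_l$, $l\in\mathcal K$, with weights proportional to $\exp(\lambda a_l^\top Z_t-\lambda^2t|a_l|^2/2)$. Define

$$\hat\theta_{\mathcal K}=D\Big(Z_1+(1-\lambda)\int_0^1m_t\,dt\Big).$$

Suppose $i\in\mathcal K$. Put $b_t=\lambda(m_t-a_i)$, $U=\int_0^1b^\top d\mathsf B$ and $V=\int_0^1|b|^2dt$. As in Duncan's identity [21], apply Itô's formula to

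$$\log\sum_{l\in\mathcal K}\exp\big(\lambda(a_l-a_i)^\top\mathsf B_t-\lambda^2t|a_l-a_i|^2/2\big).$$

This process is nonnegative, and at time one it equals $\log|\mathcal K|+U-V/2$. Hence $V\le2\log|\mathcal K|+2U$ and $\mathbb EU^2=\mathbb EV\le2\Lambda$. In particular, $|U|\le\Lambda^{2/3}$ with probability $1-o(1)$.

The argument of $D$ equals $a_i+\mathsf B_1+\varrho\int_0^1 b\,dt$. Since $b$ is bounded and adapted, Girsanov's theorem gives it the law of $a_i+\eta$ under the density $\exp(-\varrho U-\varrho^2V/2)$. When $|U|\le\Lambda^{2/3}$, this density is at least $|\mathcal K|^{-\varrho^2}M^{-o(1)}$. Chebyshev's inequality under the new measure yields

$$\Pr(|\hat\theta_{\mathcal K}-\theta_i|>\rho)\le o(1)+K\rho^{-2}|\mathcal K|^{\varrho^2}M^{o(1)}. \tag{14}$$

Choose $\gamma\in(d\varrho^2/2,1)$ and put $\rho_q=M^{\gamma^q/d}$. Start with $\mathcal K_0=\{1,\dots,M\}$. Given $\mathcal K_{q-1}$, round $\hat\theta_{\mathcal K_{q-1}}$ to the grid $\rho_q\mathbb Z^d$. Let $\mathcal K_q$ index the points within distance $(1+\sqrt d)\rho_q$ of that grid point, and stop if there are none. Then $|\mathcal K_q|\le KM^{\gamma^q}$.

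For a given $i$, only boundedly many of the possible sets $\mathcal K_q$ contain $i$. These candidates are nonrandom, so Eq. 14 can be summed over them. Since $2\gamma^{q+1}/d>\varrho^2\gamma^q$, we get $\Pr(i\in\mathcal K_q,\ i\notin\mathcal K_{q+1})=o(1)$. After a fixed number of rounds, $\gamma^q<\epsilon$, which proves the claim.

**The case $d\ge2$.** For a uniformly random index $i$, the claim and Fano's inequality give

$$(1-\epsilon-o(1))\Lambda\le I(i;\lambda a_i+\eta)\le\lambda^2P/2.$$

Letting $\epsilon\to0$ and $\varrho\to\sqrt{2/d}$ yields $P\ge(2(1+\sqrt{2/d})^2-o(1))\Lambda$. The leading coefficient is $2c_d/d$.

**The case $d=1$.** This is Burnashev's exponent [16]; we include a proof in the form needed here. Use the claim with $\lambda=1/2$ and $0<\epsilon<1$, and put $\rho=M^{1-\epsilon}$.

The mean of $|a_i-a_l|^2$ over ordered pairs is at most $2P$. By Markov's inequality, for large $M$ at least a fraction $\epsilon/4$ of the pairs satisfy both

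$$|a_i-a_l|^2\le2(1+\epsilon)P\quad\text{and}\quad|\theta_i-\theta_l|>2\rho.$$

For such a pair, let $Z=(a_i+a_l)/2+\eta$. The value $D(Z)$ is farther than $\rho$ from at least one of $\theta_i,\theta_l$. Hence some $i$ has at least $\epsilon M/8$ such partners $l$ with $\Pr(|D(Z)-\theta_i|>\rho)\ge1/2$. For each partner, the event

$$F_l=\{|D(Z)-\theta_i|>\rho,\ \ l\in\mathrm{List}(Z-a_i/2)\}$$

has probability at least $1/4$.

Now move the mean of $Z$ to $a_i$. The shift $h$ satisfies $|h|^2\le(1+\epsilon)P/2$. Outside an event of probability $1/9$, the likelihood ratio is at least $e^{-|h|^2/2-3|h|}$. Each $F_l$ therefore retains probability at least $\frac18e^{-|h|^2/2-3|h|}$. No outcome belongs to more than $M^\epsilon$ of these events, so

$$M^\epsilon K\rho^{-2}\ge\frac{\epsilon M}{64}\exp\left(-\frac{(1+\epsilon)P}{4}-3\sqrt P\right).$$

Thus $(1+\epsilon)P/4+3\sqrt P\ge3(1-\epsilon)\Lambda-O(1)$. Letting $\epsilon\to0$ gives $P\ge(12-o(1))\Lambda$, and $12=2c_1$. □

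### A.3 Codes for the Matching Agent

We need $M=N^{j/2+o(1)}$ codewords. For $j=0$, a single state suffices, so assume $j\ge1$.

In case (b), take a cubic grid of spacing $\log N$ inside the ball of radius $\sqrt P$. It has $N^{\alpha n/2-o(1)}\ge M$ points. Nearest-point decoding fails with probability smaller than any power of $1/N$.

In case (a), we use Gallager's random coding argument [22]. Since

$$c_j=\min_{0<\varrho\le1}(1+\varrho)(j+2/\varrho),$$

we can choose $\varrho\in(0,1]$ with $\varrho(\lambda\beta-j)/2>1$, where $\lambda=1/(1+\varrho)$.

Draw $2M$ codewords with independent uniform entries $\pm\sqrt{P/n}$, and decode by largest correlation. Given the transmitted word $a$ and $Z=a+\eta$, another word scores at least as high with probability at most

$$\exp\big(\lambda^2P|Z|^2/(2n)-\lambda a^\top Z\big).$$

For fixed $\epsilon'>0$, the event $|Z|^2>(1+\epsilon')n$ has probability smaller than any power of $1/N$, because $P=o(n)$ and $n/\log N\to\infty$. Off this event, apply the union bound together with $\min(1,x)\le x^\varrho$. Averaging over $a^\top Z\sim\mathcal N(P,P)$ bounds the remaining error by

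$$(2M)^\varrho\exp(-\varrho\lambda P/2+\epsilon'P).$$

For small $\epsilon'$, the average error is therefore at most $N^{-1-2\epsilon}$ for some $\epsilon>0$. Fix a code that meets this average and keep its better half. Its maximal error is at most $N^{-1-\epsilon}$ for large $N$. □

### A.4 Proof of Theorem 2

We may assume $C\le C_0$ and $P>0$. Then $\mathbb E\int|u|^2$ and $\sup_t\mathbb E|x_t|^2$ are at most $K$.

Means and fluctuations contribute separately to the cost, and the means cost at least the deterministic optimum. It therefore suffices to center all variables and compare with $u=0$. Centering preserves the activity bound, and all variables are jointly Gaussian.

Let $-\dot\Psi=A^\top\Psi+\Psi A+Q$ with $\Psi_1=Q_1$. By Itô's formula, the cost relative to $u=0$ is

$$\mathbb E\int_0^1(u^\top Ru+2u^\top B^\top\Psi x)\,dt. \tag{15}$$

Put $\nu_s=\mathbb E|\mathbb E[x_{s/N}\mid z_s]|^2$ and $e_s=\mathbb E|g_s(z_s)|^2$. Throughout step $s$,

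$$\|\mathbb E[x_t\mid z_s]\|_{L^2}\le(1+K/N)\sqrt{\nu_s}+K\sqrt{e_s}/N.$$

Since $R\succ0$, completing the square shows that Eq. 15 is at least $-(K/N)\sum_s\nu_s$ for large $N$.

Given $z_s$, the covariance of $y_s$ is at least $I$, and its cross-covariance with $x_{(s+1)/N}$ is $O(N^{-1/2})$. Conditioning also on $y_s$ thus adds at most $K/N$ to the mean square of the estimate. Hence $\hat x=\mathbb E[x_{(s+1)/N}\mid z_s,y_s]$ satisfies

$$\mathbb E|\hat x|^2\le\nu_s+K(1+e_s)/N.$$

Write $f=f_s(z_s,y_s)$. Every eigenvalue of $\mathrm{Cov}(f)$ is at most $P$. Conditioning $\hat x$ first on $f$ and then on $f+\eta_s$ therefore retains at most a fraction $P/(1+P)$ of its mean square. It follows that

$$(1+1/P)\,\nu_{s+1}\le\nu_s+K(1+e_s)/N.$$

Summing, with $\nu_0=0$ and $\sum_se_s\le KN$, gives $\sum_s\nu_s\le KP$. Thus Eq. 15 is at least $-KP/N$. □
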